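\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\dS}{\,\mathrm{d}S}
\newcommand{\dx}{\,\mathrm{d}\bs x}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\JW}{J_{\mathrm W}}
\newcommand{\JE}{J_{\mathrm E}}
\newcommand{\proofstep}[1]{\par\medskip\noindent\textit{#1.}\enspace}

\title{A variational proof of the shape sensitivity formulas\\ for slip-driven axisymmetric microswimmers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note, we give a short proof of the formulas of Liu, Zhu, Guo, Bonnet and Veerapaneni for the shape derivatives of the power loss, speed, drag and maximal efficiency of an axisymmetric microswimmer driven by tangential slip. All four quantities are read from one quadratic form, the dissipation of the Stokes flow with given speed and slip. That dissipation is a minimum, so its shape derivative can be computed on a single trial field, which we build with the Piola transform. We need neither the material derivative of the flow nor an eigenvalue problem, and the existence of the derivatives is part of the conclusion. The computation also restores a cross term that is missing from two of the formulas in the original preprint. Dilating a sphere shows that those two formulas fail without it.
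\end{abstract}

\noindent\textbf{Key words.} Microswimmers, shape derivatives, minimum dissipation, Piola transform

\noindent\textbf{AMS subject classifications.} 49Q10, 49Q12, 76D07

\section{Introduction}

Ciliated cells and phoretic particles are commonly modeled as rigid bodies along whose surface the fluid slips with a prescribed velocity. The energy such a body spends on swimming depends on its slip and on its shape. A gradient method for improving the shape needs the derivative of the efficiency with respect to the boundary, preferably as an integral of quantities that a flow solver already provides.

For a fixed shape, the best slip is well understood. Guo et al.~\cite{guo} computed it for axisymmetric bodies, and Bonnet et al.~\cite{bonnet} recently treated general ones. Nasouri, Vilfan and Golestanian~\cite{nvg} showed that the maximal efficiency of an axisymmetric body is the ratio of its no-slip drag to its perfect-slip drag, minus one. That theorem was applied to nearly spherical shapes in~\cite{daddi}.

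For a variable shape, the derivative of the no-slip drag goes back to Pironneau~\cite{pironneau}; see~\cite{moreau} for the whole resistance tensor. Liu, Zhu, Guo, Bonnet and Veerapaneni~\cite{liu} treated swimmers with slip. Their main results, Propositions~3.4 and~3.5 of~\cite{liu}, express the derivatives of the power loss, speed, drag and maximal efficiency as boundary integrals. Their proof, the only one we know, differentiates a three-field weak formulation and removes the derivatives of the solution by a suitable choice of test functions for each functional. It then moves the volume integrals to the boundary with a divergence-free tensor, and finally differentiates a generalized eigenvalue problem.

Here we deduce all these formulas from one lemma, which gives the derivative of the dissipation at prescribed speed and slip. The simplification is two-fold. First, the dissipation is a quadratic polynomial in the speed, and the derivatives of the power loss, speed and drag are obtained together by comparing its three coefficients. Second, one trial field is accurate to second order both when the slip is prescribed and when it is optimized, so the efficiency needs no separate sensitivity analysis. The ingredients are known. Lemma~\ref{lem:pyth} and Proposition~\ref{prop:slip} are due to~\cite{nvg} (see also \cite[Proposition~3.1]{liu}), and we reprove them. The Piola transform is used in shape calculus in, e.g., \cite{gao}. Differentiating a minimum without differentiating the minimizer is a classical device~\cite{dz}, applied to Stokes flow in~\cite{ko}. Our contribution is to combine them for slip-driven bodies.

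One correction is necessary. As printed, the formulas of~\cite{liu} for the power loss and the efficiency omit the same cross term, and they are false already for a sphere. We prove them with that term restored, and we prove the other formulas as stated there. All references to~\cite{liu} are to the preprint of May 2024; we have not compared the journal version.

Section~\ref{sec:forward} sets up the flow problem. The sensitivity formulas are derived in Section~\ref{sec:opt} from the main lemma, whose proof occupies Section~\ref{sec:proof}. Section~\ref{sec:results} locates the missing term and tests the formulas, and Section~\ref{sec:concl} concludes.

\section{Forward problem formulation}\label{sec:forward}

\subsection{Geometry and notation}

The surface $\Gamma$ of the swimmer is obtained by revolving a simple $C^2$ arc $(R(t),Z(t))$, $0\le t\le\pi$, about the $z$-axis. We assume that $\alpha:=|(\partial_tR,\partial_tZ)|>0$, that $R>0$ on $(0,\pi)$, and that $R=\partial_tZ=0$ at both ends. The fluid fills the exterior $\Omega$ of $\Gamma$. A subscript $s$ denotes the arc-length derivative $\partial_s=\alpha^{-1}\partial_t$. In the cylindrical frame $(\bs e_r,\bs e_\phi,\bs e_z)$, the unit tangent, the unit normal and the curvature $\kappa$ of the arc satisfy
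\[
 \bs\tau=R_s\bs e_r+Z_s\bs e_z,\qquad \bs n=Z_s\bs e_r-R_s\bs e_z,\qquad
 \bs\tau_s=\kappa\bs n,\qquad \bs n_s=-\kappa\bs\tau .
\]
The arc is oriented so that $\bs n$ points into the body. Axisymmetric vector fields are understood to have no $\bs e_\phi$ component, and we write $v_\tau=\bs v\cdot\bs\tau$ and $v_n=\bs v\cdot\bs n$ on $\Gamma$. Substituting $\mathrm dS=2\pi R\alpha\,\mathrm dt$ converts our surface integrals into the one-dimensional integrals of~\cite{liu}.

\subsection{PDE of the forward problem}

A Stokes flow of viscosity $\mu$ satisfies $\dv\bs u=0$ and $\dv\bs\sigma=\bs0$ in $\Omega$, where $\bs\sigma=-p\bs I+2\mu\bs D[\bs u]$ and $\bs D[\bs u]=\operatorname{sym}\nabla\bs u$. Its traction on $\Gamma$ is $\bs f=\bs\sigma\bs n$. Put
\[
 a(\bs u,\bs v)=\int_\Omega 2\mu\,\bs D[\bs u]:\bs D[\bs v]\dx .
\]
We use two standard facts about fields $\bs v\in L^6(\Omega)$ with $\nabla\bs v\in L^2(\Omega)$, valid in any exterior Lipschitz domain. The first is Korn's inequality $\|\bs v\|_{L^6}+\|\nabla\bs v\|_{L^2}\le C\|\bs D[\bs v]\|_{L^2}$ \cite{korn}. The second is that each boundary velocity in $H^{1/2}(\Gamma)$ determines a unique Stokes flow $\bs u$ in this class with $p\in L^2(\Omega)$. This flow depends linearly and continuously on the boundary velocity, and it satisfies Green's formula
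\begin{equation}\label{green}
 a(\bs u,\bs v)=\langle\bs f,\bs v\rangle_\Gamma
\end{equation}
for every solenoidal $\bs v$ in the class \cite[Chap.~V]{galdi}.

Let $H$ be the space of axisymmetric solenoidal fields in this class whose trace has the form
\[
 \bs v=c\,\bs e_z+w\,\bs\tau\quad\text{on }\Gamma,\qquad c\in\mathbb R .
\]
We call $c$ the \emph{speed}, $w$ the \emph{slip} (written $u^{\mathrm S}$ in~\cite{liu}), and $(c,w)$ the \emph{data} of $\bs v$. By Korn's inequality, $H$ is a Hilbert space with norm $\|\bs v\|=a(\bs v,\bs v)^{1/2}$. The speed is a bounded functional on $H$, since $v_n=c\,\bs e_z\cdot\bs n$. We need the closed subspaces
\[
 K_0=\{\bs k\in H:\ \bs k=\bs0\text{ on }\Gamma\}\ \subset\ K_1=\{\bs k\in H:\ \bs k\text{ has speed }0\}.
\]
By~\eqref{green}, the Stokes flow $\bs u[c,w]$ with data $(c,w)$ is orthogonal to $K_0$. It is therefore the only field with these data that is orthogonal to $K_0$, and it obeys Helmholtz's principle
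\begin{equation}\label{helm}
 Q(c,w):=\|\bs u[c,w]\|^2=\min\{\|\bs v\|^2:\ \bs v\in H\text{ has data }(c,w)\}.
\end{equation}

The towed body generates the flow $\hat{\bs u}=\bs u[1,0]$, with pressure $\hat p$, traction $\hat{\bs f}$ and drag $F_0=\langle\hat{\bs f},\bs e_z\rangle_\Gamma=\|\hat{\bs u}\|^2>0$. The swimmer with slip $w$ generates the flow $\bs u=\bs u[U,w]$, whose speed makes the net force $\langle\bs f,\bs e_z\rangle_\Gamma=a(\bs u,\hat{\bs u})$ vanish. Its speed and power loss are thus
\begin{equation}\label{UJ}
 U(w)=-a(\bs u[0,w],\hat{\bs u})/F_0,\qquad \JW(w)=\langle\bs f,\bs u\rangle_\Gamma=\|\bs u\|^2 .
\end{equation}

\begin{lemma}\label{lem:pyth}
For all data $(c,w)$, we have $Q(c,w)=\JW(w)+F_0\,\big(c-U(w)\big)^2$.
\end{lemma}
\begin{proof}
The decomposition $\bs u[c,w]=\bs u+(c-U)\hat{\bs u}$ is orthogonal.
\end{proof}

\section{Optimization problems and shape sensitivity analysis}\label{sec:opt}

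The efficiency of a nonzero slip in the sense of Lighthill~\cite{lighthill}, the maximal efficiency of a shape, and the normalized drag are
\[
 \JE(w)=\frac{F_0\,U(w)^2}{\JW(w)},\qquad E=\sup_{w\ne0}\JE(w),\qquad
 J_{\rm drag}=\frac{F_0}{6\pi\mu\,(3V/4\pi)^{1/3}},
\]
where $V$ is the volume of the body. The design problems of~\cite{liu} are to maximize $E$ and to minimize $J_{\rm drag}$ over shapes of given reduced volume.

\subsection{Partial optimization with fixed shape}

Let $\tilde{\bs u}$ be the orthogonal projection of $\hat{\bs u}$ onto $K_1$, and let $\tilde w$ be its slip (written $z^{\mathrm S}$ in~\cite{liu}). Like $\hat{\bs u}$, this field is orthogonal to $K_0$, so it is a Stokes flow, with pressure $\tilde p$ and traction $\tilde{\bs f}$. By~\eqref{green}, the conditions that define the projection read
\[
 \tilde u_n=0,\qquad \tilde f_\tau=\hat f_\tau\qquad\text{on }\Gamma,
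\]
so $\tilde{\bs u}$ is the auxiliary flow of~\cite{liu}. The difference $\bar{\bs u}=\hat{\bs u}-\tilde{\bs u}=\bs u[1,-\tilde w]$ has no tangential traction: it is the flow around a perfect-slip body. It is the shortest vector in $\hat{\bs u}+K_1$, so
\begin{equation}\label{F1}
 F_1:=\|\bar{\bs u}\|^2=\min\{\|\bs v\|^2:\ \bs v\in H\text{ has speed }1\}=\min_wQ(1,w)>0 .
\end{equation}

\begin{proposition}\label{prop:slip}
With $U=U(\tilde w)$, we have
\[
 F_1=F_0(1+U),\qquad E=\frac{F_0}{F_1}-1=-\frac{U}{1+U}.
\]
The supremum $E$ is attained at $\tilde w$ if $\tilde w\neq0$.
\end{proposition}
\begin{proof}
By orthogonality and~\eqref{UJ}, $F_1=a(\hat{\bs u}-\tilde{\bs u},\hat{\bs u})=F_0(1+U)$. For $w\ne0$, Lemma~\ref{lem:pyth} gives
\[
 \min_{\lambda\in\mathbb R}Q(1,\lambda w)=\min_{\lambda\in\mathbb R}\big[\lambda^2\JW(w)+F_0(1-\lambda U(w))^2\big]=\frac{F_0}{1+\JE(w)} .
\]
Now minimize over $w$ and use~\eqref{F1}, in which the minimum is reached at $-\tilde w$.
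\end{proof}

The proviso $\tilde w\ne0$ is removed after Proposition~\ref{prop:main}.

\subsection{Shape sensitivity analysis}

Let $\bs\theta$ be a compactly supported axisymmetric field on $\mathbb R^3$ with Lipschitz gradient. This allows any $C^2$ perturbation of $(R,Z)$ that respects the conditions at the poles. For small $|\eta|$, the diffeomorphism $T_\eta(\bs x)=\bs x+\eta\bs\theta(\bs x)$ maps $\Omega$ and $\Gamma$ to $\Omega_\eta$ and $\Gamma_\eta$. A slip is \emph{convected} if it is given on every $\Gamma_\eta$ by the same function $w(t)$, multiplying the unit tangent $\bs\tau_\eta$ of $\Gamma_\eta$. A prime on a shape functional denotes its derivative at $\eta=0$.

The formulas below contain boundary values of stresses. As is implicit in~\cite{liu}, we take the velocity gradient and pressure of the flows appearing in them to be continuous up to $\Gamma$. This is automatic when $\Gamma$ and $w\bs\tau$ are smooth, by boundary regularity for the Stokes system with Dirichlet or slip conditions~\cite{galdi,ss}. Nothing is assumed about the flows in $\Omega_\eta$ or about their dependence on $\eta$.

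\subsection{Shape sensitivities of power loss, speed, drag and efficiency}

For a Stokes flow $\bs u\in H$ with slip $w$, pressure $p$ and traction $\bs f$, define
\begin{equation}\label{G}
 G(\bs u)=\int_\Gamma\Big\{\Big[-4\mu\frac{R_s\,w\,w_s}{R}-\frac{f_\tau^2}{\mu}+\frac{(f_n+p)p}{\mu}+2\kappa wf_\tau\Big]\theta_n
 -2f_\tau w_s\theta_\tau+2wf_n\,\partial_s\theta_n\Big\}\dS .
\end{equation}
The following lemma is proved in Section~\ref{sec:proof}.

\begin{lemma}\label{lem:key}
If $c$ is fixed and $w$ is convected, then $Q(c,w)$ is differentiable at $\eta=0$, with $Q'(c,w)=G(\bs u[c,w])$. Moreover, $F_1$ is differentiable at $\eta=0$, with $F_1'=G(\bar{\bs u})$.
\end{lemma}

The two main results of~\cite{liu} follow by substitution.

\begin{proposition}\label{prop:main}
Let the slip $w$ be convected, and let $\bs u,p,\bs f$ be the flow, pressure and traction of the force-free swimmer. Then the following derivatives exist and are given by
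\begin{align}
 \JW'&=G(\bs u),\label{dJ}\\
 U'&=-\frac1{F_0}\int_\Gamma\Big\{\Big[\kappa w\hat f_\tau-\frac{f_\tau\hat f_\tau}{\mu}+\frac{(f_n+p)\hat p}{2\mu}\Big]\theta_n
   -\hat f_\tau w_s\theta_\tau-w\hat p\,\partial_s\theta_n\Big\}\dS,\label{dU}\\
 F_0'&=-\frac1\mu\int_\Gamma\hat f_\tau^2\,\theta_n\dS,\label{dF}\\
 J_{\rm drag}'&=J_{\rm drag}\Big(\frac{F_0'}{F_0}-\frac{V'}{3V}\Big),\qquad V'=-\int_\Gamma\theta_n\dS.\label{dDrag}
\end{align}
\end{proposition}
\begin{proof}
On each $\Gamma_\eta$, Lemma~\ref{lem:pyth} writes $Q(c,w)$ as a quadratic polynomial in $c$. Its values are differentiable in $\eta$ by Lemma~\ref{lem:key}. Hence so are its coefficients, and so are $F_0$, $U$ and $\JW$. Differentiating at the fixed speed $c=U|_{\eta=0}+\lambda$ gives
\[
 \JW'-2\lambda F_0U'+\lambda^2F_0'=G(\bs u+\lambda\hat{\bs u})\qquad\text{for all }\lambda\in\mathbb R .
\]
The flow $\hat{\bs u}$ is constant on $\Gamma$ and solenoidal, so $\bs n\cdot\partial_n\hat{\bs u}=0$ and $\hat f_n=-\hat p$. The right side is therefore~\eqref{G} with $(f_\tau,f_n,p)$ replaced by $(f_\tau+\lambda\hat f_\tau,\,f_n-\lambda\hat p,\,p+\lambda\hat p)$. The coefficients of $1,\lambda,\lambda^2$ give \eqref{dJ}, \eqref{dU} and \eqref{dF}. Finally, $V'$ is the integral of $\dv\bs\theta$ over the body, and logarithmic differentiation gives~\eqref{dDrag}.
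\end{proof}

For a dilation ($\bs\theta=\bs x$ near $\Gamma$), scaling gives $F_0'=F_0\ne0$. By~\eqref{dF}, $\tilde f_\tau=\hat f_\tau$ cannot vanish identically, so $\tilde w\ne0$.

\begin{proposition}\label{prop:E}
The maximal efficiency is differentiable at $\eta=0$ and, with $U=U(\tilde w)$,
\begin{equation}\label{dE}
\begin{split}
 E'=-\frac1{F_0(1+U)^2}\int_\Gamma\Big\{&2\tilde w(\tilde f_n+\hat p)\,\partial_s\theta_n\\
 &+\Big[-4\mu\frac{R_s\,\tilde w\,\tilde w_s}{R}+\frac{(\tilde f_n+\tilde p)(\tilde p-\hat p)}{\mu}+\frac{1+U}{\mu}\hat f_\tau^2\Big]\theta_n\Big\}\dS .
\end{split}
\end{equation}
In particular, $E'$ is a linear functional of $\theta_n$ alone.
\end{proposition}
\begin{proof}
Proposition~\ref{prop:slip} holds on every $\Gamma_\eta$, so
\[
 E'=\Big(\frac{F_0}{F_1}\Big)'=-\frac{F_1'-(1+U)F_0'}{F_0(1+U)^2}.
\]
Insert~\eqref{dF} and $F_1'=G(\bar{\bs u})=G(\tilde{\bs u}-\hat{\bs u})$. The flow $\tilde{\bs u}-\hat{\bs u}$ has slip $\tilde w$, pressure $\tilde p-\hat p$, normal traction $\tilde f_n+\hat p$ and no tangential traction.
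\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}\label{sec:proof}

We prove both assertions at once, in four steps. For the first assertion, let $\bs u=\bs u[c,w]$ and $K=K_0$. For the second, let $\bs u=\bar{\bs u}$, so that $(c,w)=(1,-\tilde w)$, and let $K=K_1$. In both cases $\bs u$ is orthogonal to $K$. Let $m(\eta)$ be the quantity to be differentiated, that is, the value of $Q(c,w)$ or of $F_1$ on $\Gamma_\eta$. A dot denotes $\partial_\eta$ at $\eta=0$.

\proofstep{1. Transport of admissible fields}
Put $j_\eta=\det\nabla T_\eta$ and $\bs M_\eta=\nabla T_\eta/j_\eta$. For $\bs v\in H$ with speed $c_v$, define $P_\eta\bs v$ on $\Omega_\eta$ by the Piola transform in the frame of the body:
\[
 (P_\eta\bs v)\circ T_\eta=c_v\bs e_z+\bs M_\eta(\bs v-c_v\bs e_z).
\]
This field is solenoidal, because a change of variables gives, for $\varphi\in C_c^1(\Omega_\eta)$,
\[
 \int_{\Omega_\eta}(P_\eta\bs v-c_v\bs e_z)\cdot\nabla\varphi\dx=\int_\Omega(\bs v-c_v\bs e_z)\cdot\nabla(\varphi\circ T_\eta)\dx=0 .
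\]
On $\Gamma$ we have $\bs M_\eta\bs\tau=\rho_\eta\bs\tau_\eta$ with $\rho_\eta=|\bs M_\eta\bs\tau|$. So $P_\eta$ preserves the speed and multiplies the slip by $\rho_\eta$. The matrix $\bs M_\eta$ is Lipschitz and equals $\bs I$ off the support of $\bs\theta$, and the same construction with $T_\eta^{-1}$ inverts $P_\eta$. Hence $P_\eta$ maps $H$ bijectively onto the corresponding space on $\Omega_\eta$. The dissipation of $P_\eta\bs v$ is
\begin{equation}\label{aeta}
 a_\eta(\bs v,\bs v):=\int_\Omega2\mu\,\Big|\operatorname{sym}\Big(\nabla\big[\bs M_\eta(\bs v-c_v\bs e_z)\big](\nabla T_\eta)^{-1}\Big)\Big|^2j_\eta\dx .
\end{equation}
The integrand is a quadratic form in $(\bs v-c_v\bs e_z,\nabla\bs v)$. Its coefficients are bounded, are smooth in $\eta$ uniformly in $\bs x$, and differ from those of $a$ only on the support of $\bs\theta$. Thus $a_\eta=a+\eta\dot a+O(\eta^2)$ in the norm of bounded symmetric bilinear forms on $H$.

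\proofstep{2. One trial field suffices}
Let $\bs u_\eta=\bs u[c,w/\rho_\eta]$, a flow in the \emph{fixed} domain $\Omega$. Then $P_\eta\bs u_\eta$ has data $(c,w)$. The factor $1/\rho_\eta$ is smooth in $\eta$ as a Lipschitz function on $\Gamma$, hence as a multiplier on $H^{1/2}(\Gamma)$. So $\bs u_\eta=\bs u+\eta\dot{\bs u}+O(\eta^2)$ in $H$, with $\dot{\bs u}=-\dot\rho\,w\bs\tau$ on $\Gamma$. By Step~1 and the minimum principles \eqref{helm} and \eqref{F1} on $\Gamma_\eta$,
\[
 m(\eta)=\min_{\bs k\in K}a_\eta(\bs u_\eta+\bs k,\bs u_\eta+\bs k).
\]
Since $a(\bs u,\bs k)=0$ for $\bs k\in K$, we have $|a_\eta(\bs u_\eta,\bs k)|\le C|\eta|\,\|\bs k\|$. Also $a_\eta(\bs k,\bs k)\ge\frac12\|\bs k\|^2$ for small $\eta$. Therefore
\[
 0\ \ge\ m(\eta)-a_\eta(\bs u_\eta,\bs u_\eta)\ \ge\ \inf_{\bs k\in K}\Big(\tfrac12\|\bs k\|^2-2C|\eta|\,\|\bs k\|\Big)\ \ge\ -2C^2\eta^2 .
\]
So $m$ is differentiable at $0$, and Green's formula~\eqref{green} gives
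\begin{equation}\label{mdot}
 \dot m=\dot a(\bs u,\bs u)+2a(\bs u,\dot{\bs u})=\dot a(\bs u,\bs u)-2\int_\Gamma\bs f\cdot\dot\rho\,w\bs\tau\dS .
\end{equation}

\proofstep{3. Reduction to the boundary}
Let $\varepsilon=2\mu|\bs D[\bs u]|^2$ and $\bs b=\bs u-c\,\bs e_z$. Since $\dot{\bs M}=\nabla\bs\theta-(\dv\bs\theta)\bs I$, the field
\[
 \bs h:=\dot{\bs M}\bs b-(\bs\theta\cdot\nabla)\bs u=\operatorname{curl}(\bs\theta\times\bs b)
\]
is solenoidal. For $\bs v=\bs u$, the matrix under ``sym'' in~\eqref{aeta} has derivative $\nabla(\dot{\bs M}\bs b)-\nabla\bs u\,\nabla\bs\theta=\nabla\bs h+(\bs\theta\cdot\nabla)\nabla\bs u$. The derivative of the integrand is then
\[
 4\mu\bs D[\bs u]:\nabla\bs h+\bs\theta\cdot\nabla\varepsilon+\varepsilon\dv\bs\theta=\dv(2\bs\sigma\bs h+\varepsilon\bs\theta),
\]
where we used $\dv\bs h=0$ and $\dv\bs\sigma=\bs0$. This divergence is integrable by Step~1. The field $2\bs\sigma\bs h+\varepsilon\bs\theta$ has bounded support, is locally Lipschitz in $\Omega$, and is continuous up to $\Gamma$. The divergence theorem and~\eqref{mdot} now give
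\begin{equation}\label{bdry}
 \dot m=\int_\Gamma\big\{\varepsilon\theta_n+2\bs f\cdot(\bs h-\dot\rho\,w\bs\tau)\big\}\dS .
\end{equation}

\proofstep{4. Evaluation on the boundary}
On $\Gamma$ we have $\bs b=w\bs\tau$ and $\dot\rho=\bs\tau\cdot\dot{\bs M}\bs\tau$. Hence $\dot{\bs M}\bs b-\dot\rho\,w\bs\tau$ is the normal part of $w\dot{\bs M}\bs\tau$, which is $w(\bs n\cdot\bs\theta_s)\bs n=w(\partial_s\theta_n+\kappa\theta_\tau)\bs n$. Differentiating $\bs u=c\,\bs e_z+w\bs\tau$ along $\Gamma$ gives
\[
 \partial_s\bs u=w_s\bs\tau+\kappa w\bs n,\qquad R^{-1}\partial_\phi\bs u=(R_sw/R)\,\bs e_\phi .
\]
Subtracting $(\bs\theta\cdot\nabla)\bs u=\theta_\tau\partial_s\bs u+\theta_n\partial_n\bs u$, we find
\begin{equation}\label{g}
 \bs h-\dot\rho\,w\bs\tau=w(\partial_s\theta_n)\bs n-w_s\theta_\tau\bs\tau-\theta_n\partial_n\bs u .
\end{equation}
In the frame $(\bs\tau,\bs e_\phi,\bs n)$, the diagonal entries of $\bs D[\bs u]$ are
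\[
 d_1=w_s,\qquad d_2=\frac{R_sw}{R},\qquad d_3=-d_1-d_2=\frac{f_n+p}{2\mu},
\]
and the only off-diagonal entries are $D_{\tau n}=D_{n\tau}=f_\tau/2\mu$. Using $d_1^2+d_2^2=d_3^2-2d_1d_2$, we get
\[
 \varepsilon=4\mu(d_3^2-d_1d_2)+\frac{f_\tau^2}{\mu},\qquad
 \partial_n\bs u=d_3\bs n+\Big(\frac{f_\tau}{\mu}-\kappa w\Big)\bs\tau .
\]
Since $2\mu d_3-f_n=p$, it follows that
\[
 \varepsilon-2\bs f\cdot\partial_n\bs u=-4\mu d_1d_2-\frac{f_\tau^2}{\mu}+2d_3\,p+2\kappa wf_\tau ,
\]
which is the square bracket in~\eqref{G}. Inserting~\eqref{g} into~\eqref{bdry} therefore gives $\dot m=G(\bs u)$. \qed

\section{Results and discussion}\label{sec:results}

\subsection{Comparison with the printed formulas}

Formulas \eqref{dU}--\eqref{dDrag} are (3.23)--(3.25) of~\cite{liu}. Formulas \eqref{dJ} and \eqref{dE} are (3.22) and (3.27) of~\cite{liu}, except that the term $-4\mu d_1d_2=-4\mu R_sww_s/R$ appears there as $4\mu d_2^2=4\mu(R_sw/R)^2$. The difference is
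\[
 -4\mu d_1d_2-4\mu d_2^2=4\mu d_2d_3=2(f_n+p)\frac{R_sw}{R}.
\]
It arises in Step~5 of \cite[Section~3.5]{liu}. There the diagonal part of $\bs D[\bs u]$ is written as a combination of $\bs n\otimes\bs n-\bs\tau\otimes\bs\tau$ and $\bs e_\phi\otimes\bs e_\phi-\bs\tau\otimes\bs\tau$. These two tensors are not orthogonal, and their cross term is left out of $\bs D[\bs u]:\bs D[\bs u]$. This observation concerns the printed formulas only, and says nothing about the computations reported in~\cite{liu}.

\subsection{Verification of shape sensitivities}

Under a dilation with convected slip, scaling requires $\JW'=\JW$ and $E'=0$. Take $\mu=1$ and the unit sphere $(R,Z)=(\sin t,\cos t)$, for which $\kappa=1$, $\theta_n=-1$ and $\theta_\tau=0$. The classical flows around a solid sphere and a spherical bubble are described by
\[
 F_0=6\pi,\qquad \hat{\bs f}=\tfrac32\bs e_z,\qquad \hat p|_\Gamma=\tfrac32\cos t,\qquad
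 \bar{\bs u}=\frac{\bs e_z}{2|\bs x|}+\frac{z\,\bs x}{2|\bs x|^3},\qquad \bar p=\frac{z}{|\bs x|^3}.
\]
On $\Gamma$ this gives
\[
 \tilde w=-\tfrac12\sin t,\qquad \hat f_\tau=-\tfrac32\sin t,\qquad \tilde p=\tfrac12\cos t,\qquad \tilde f_n+\tilde p=2\cos t,\qquad U=-\tfrac13 .
\]
The swimmer with slip $\tilde w$ has $p=0$, $f_\tau=-\sin t$ and $\JW=4\pi/3$. Since $-4d_1d_2=-\cos^2t$, formulas \eqref{dJ} and \eqref{dE} yield
\[
 \JW'=\int_\Gamma\cos^2t\dS=\frac{4\pi}{3},\qquad
 E'=\frac3{8\pi}\int_\Gamma\Big(\frac32\sin^2t-3\cos^2t\Big)\dS=0,
\]
as required. With $4d_2^2=\cos^2t$ in place of $-4d_1d_2$, they would yield $\JW'=-4\pi/3$ and $E'=1$. The correction therefore cannot be omitted.

\section{Conclusions}\label{sec:concl}

We have obtained the shape sensitivities of a slip-driven axisymmetric swimmer from the single quadratic expression $G$. Its values on the flows $\bs u+\lambda\hat{\bs u}$ give the derivatives of the power loss, the speed and the drag. Its value on the perfect-slip flow then gives the derivative of the maximal efficiency. The proof uses the minimum dissipation principle, one change of variables and the divergence theorem. After the correction of one term, the conclusion of~\cite{liu} stands: the two flows $\hat{\bs u}$ and $\tilde{\bs u}$ determine both the optimal slip and the shape gradient of the efficiency.

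\begin{thebibliography}{99}

\bibitem{bonnet} M.~Bonnet, K.~Das, S.~Veerapaneni, and H.~Zhu, \emph{Slip optimization on arbitrary 3D microswimmers: a reduced-dimension and boundary-integral framework}, arXiv:2604.07310, 2026.

\bibitem{daddi} A.~Daddi-Moussa-Ider, B.~Nasouri, A.~Vilfan, and R.~Golestanian, \emph{Optimal swimmers can be pullers, pushers or neutral depending on the shape}, J. Fluid Mech., 922 (2021), R5.

\bibitem{dz} M.~C. Delfour and J.-P. Zol\'esio, \emph{Shapes and Geometries}, 2nd ed., SIAM, 2011.

\bibitem{galdi} G.~P. Galdi, \emph{An Introduction to the Mathematical Theory of the Navier--Stokes Equations: Steady-State Problems}, 2nd ed., Springer, 2011.

\bibitem{gao} Z.~Gao, Y.~Ma, and H.~Zhuang, \emph{Shape optimization for Navier--Stokes flow}, arXiv:math/0612136, 2006.

\bibitem{guo} H.~Guo, H.~Zhu, R.~Liu, M.~Bonnet, and S.~Veerapaneni, \emph{Optimal slip velocities of micro-swimmers with arbitrary axisymmetric shapes}, J. Fluid Mech., 910 (2021), A26.

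\bibitem{korn} V.~A. Kondrat'ev and O.~A. Oleinik, \emph{Boundary-value problems for the system of elasticity theory in unbounded domains. Korn's inequalities}, Russian Math. Surveys, 43:5 (1988), pp.~65--119.

\bibitem{ko} V.~A. Kovtunenko and K.~Ohtsuka, \emph{Shape differentiability of Lagrangians and application to Stokes problem}, arXiv:1808.03584, 2018.

\bibitem{lighthill} M.~J. Lighthill, \emph{On the squirming motion of nearly spherical deformable bodies through liquids at very small Reynolds numbers}, Comm. Pure Appl. Math., 5 (1952), pp.~109--118.

\bibitem{liu} R.~Liu, H.~Zhu, H.~Guo, M.~Bonnet, and S.~Veerapaneni, \emph{Shape optimization of slip-driven axisymmetric microswimmers}, arXiv:2405.00656, May 2024.

\bibitem{moreau} C.~Moreau, K.~Ishimoto, and Y.~Privat, \emph{Shapes optimising grand resistance tensor entries for a rigid body in a Stokes flow}, arXiv:2207.06023, 2022.

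\bibitem{nvg} B.~Nasouri, A.~Vilfan, and R.~Golestanian, \emph{Minimum dissipation theorem for microswimmers}, Phys. Rev. Lett., 126 (2021), 034503.

\bibitem{pironneau} O.~Pironneau, \emph{On optimum profiles in Stokes flow}, J. Fluid Mech., 59 (1973), pp.~117--128.

\bibitem{ss} V.~A. Solonnikov and V.~E. \v{S}\v{c}adilov, \emph{On a boundary value problem for a stationary system of Navier--Stokes equations}, Proc. Steklov Inst. Math., 125 (1973), pp.~186--199.

\end{thebibliography}

\end{document}
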